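\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathfrak{F}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\z}{\mathbf{z}}

\title{Ancilla Size in Non-Markovian Embeddings for Quantum Filtering with Fields in Arbitrary Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how accurately an arbitrary pure field state can be represented by the non-Markovian embeddings of Gough, James and Nurdin, in which a static ancilla is entangled with the input field. Error is measured in trace distance, which bounds the mean filtering error for every system. Let $\delta_r$ be the error of the best Schmidt rank $r$ approximation to the state after a balanced beam splitter. An embedding with $r$ ancilla levels has error at least $\delta_r$. We prove that a superposition of $(r/\epsilon)^{O(\log 2r)}$ coherent states achieves error $\sqrt2\,\delta_r+\epsilon$, whatever the energy and the number of modes. The constant $\sqrt2$ is optimal for embeddings whose size depends only on $r$ and $\epsilon$. We also consider the cost of replacing a $D$-level embedding on $\mu\log_4D$ modes by a coherent superposition at fixed accuracy, where cost is the larger of the number of levels and the inverse heralding probability. As $D\to\infty$ the worst-case cost is $D^{\log_4\mu+O(1)}$.
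\end{abstract}

\section{Introduction}

A quantum filter estimates the state of an atom or a cavity from a continuous measurement of the light that it scatters, \cite{BHJ}. When the incoming light is non-classical, the filter must also keep track of the part of the field that has yet to arrive. Gough, James and Nurdin \cite{GJN} did this by entangling the field with an ancilla that has no dynamics and is not coupled to the system. They used two ancilla levels for a single photon, and $n$ levels for a superposition of $n$ coherent states. An ancilla with $D$ levels leads to $D^2$ coupled filtering equations.

It was suggested in \cite{GJN} that embeddings could be adapted to other non-classical fields. Song, Zhang and Xi \cite{SZX} treated $n$ photons with a static ancilla of $2^n$ levels. Markovian embeddings, in which the ancilla emits the field, were developed in \cite{GJNC}, \cite{GJN14}, and hierarchies for Fock and squeezed pulses in \cite{BC}, \cite{GBSC}. These works construct filters for particular families of states. Our aim is to find out how large the static ancilla must be for an arbitrary pure state, and how much a general embedding can gain over the coherent superposition filter of \cite{GJN}.

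The answer is given by the entanglement that the state produces at a balanced beam splitter, a measure of non-classicality introduced in \cite{ACR}. Let $\delta_r$ be the distance from the beam splitter output to the vectors of Schmidt rank at most $r$. Let $\Err_D$ be the least trace distance error of an embedding with $D$ levels. We show that for every pure state, every $r\geq1$ and $0<\epsilon\le1/4$,
\begin{equation}
\Err_r\geq\delta_r,\qquad \Err_N\le\sqrt2\,\delta_r+4\epsilon\quad\text{with}\quad N=(r/\epsilon)^{O(\log 2r)} .
\label{eq:intro}
\end{equation}
The upper bound is achieved by a superposition of coherent states. It needs no assumption on photon number, bandwidth or duration. We then give three limits to improvement. The factor $\sqrt2$ cannot be lowered if $N$ is to depend only on $r$ and $\epsilon$. As many as $r^{2-o(1)}$ levels can be necessary. Finally, if the inverse heralding probability is counted in the cost, then coherent superpositions can be superpolynomially more costly than general embeddings, and we find the worst-case exponent to within an additive constant.

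The lower bound in (\ref{eq:intro}) follows a known pattern. Vogel and Sperling \cite{VS} showed that a superposition of $r$ distinct coherent states produces Schmidt rank $r$. Cottier and Chabaud \cite{CC} used singular values of Hankel matrices to bound from below the number of coherent states needed to approximate a single-mode state. They asked how tight such bounds are, and whether they extend to many modes. Exponential rank bounds for tensor powers appear in \cite{RS}, \cite{WWLL}. Our main contribution is the converse. The beam splitter output is a weighted Hankel matrix, so (\ref{eq:intro}) says that a good approximation of low rank can be replaced by one that is again Hankel. The model for such statements is the Adamjan--Arov--Krein theorem \cite{AAK} on the Hardy space. For Fock space in a fixed finite dimension, Schatten class criteria for Hankel forms were obtained in \cite{JPR}. We know of no earlier converse that is uniform in the number of modes, as is needed for a continuous-mode field.

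Section \ref{sec:problem} defines the embeddings and relates their error to the filtering error. The lower bound is given in Section \ref{sec:lower}. The upper bound is proved in Section \ref{sec:upper} from two new ingredients: a convexity inequality for Fock space norms (Section \ref{sec:circles}) and a reduction to $r^2$ modes (Section \ref{sec:modes}). Section \ref{sec:sharp} contains the examples that limit further improvement, and Section \ref{sec:conclusion} discusses what remains open.

Throughout, the field state is pure and the system operators are bounded. The upper bounds assert that an embedding exists. We do not estimate the work needed to find it.

\emph{Notation:} The symbol $^\ast$ denotes the adjoint or the complex conjugate, and inner products are linear in the second argument. Quantum expectation is written $\mathbb{E}$ and classical expectation $\E$. The trace distance between unit vectors is
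\[
d(\Psi,\Phi)=\sqrt{1-|\langle\Psi|\Phi\rangle|^2}=\min_{c\in\C}\|\Psi-c\Phi\|.
\]

\section{Problem Formulation}
\label{sec:problem}

Let $\F$ be the Fock space over $\h=L^2([0,\infty),\C)$, with vacuum $|0\rangle$ and annihilation operators $B(f)=\int f^\ast(t)dB(t)$. The exponential vectors $\ex(f)$ satisfy $\langle\ex(f)|\ex(g)\rangle=e^{\langle f,g\rangle}$, and the coherent states are $|f\rangle=e^{-\|f\|^2/2}\ex(f)$. A contraction $T$ on $\h$ induces a contraction $\Gamma(T)$ on $\F$ by $\Gamma(T)\ex(f)=\ex(Tf)$, and $\Gamma(T)^\ast=\Gamma(T^\ast)$. A vector \emph{occupies at most $M$ modes} if it lies in the Fock space $\F(\kk)$ over an $M$-dimensional subspace $\kk\subset\h$.

A system with initial state $\eta$ interacts with the field through a Hudson--Parthasarathy unitary $U(t)$ with parameters $(S,L,H)$. The output quadrature $Y(t)=U(t)^\ast(B(t)+B^\ast(t))U(t)$ is measured, and its history up to time $t$ generates a commutative algebra $\mathscr{Y}_t$. For a system operator $X$, with $X(t)=U(t)^\ast(X\otimes I)U(t)$, the filter for the field state $\Psi$ is
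\[
\pi^\Psi_t(X)=\mathbb{E}_{\eta\Psi}[X(t)\,|\,\mathscr{Y}_t].
\]
We always take a version in $\mathscr{Y}_t$ of norm at most $\|X\|$.

Both constructions of \cite{GJN} work because annihilating a photon has the same effect on the extended state as applying a matrix to the ancilla. We take this as the definition.

\begin{definition}
A \emph{(non-Markovian) embedding} of a unit vector $\Phi\in\F$ with $D$ levels consists of unit vectors $\Sigma\in\C^D\otimes\F$ and $h\in\C^D$, and a square integrable $D\times D$ matrix function $C(t)$, such that
\begin{align}
(I\otimes B(f))\Sigma&=\Big(\int_0^\infty f^\ast(t)C(t)dt\otimes I\Big)\Sigma\quad\text{for all }f\in\h, \label{eq:embed}\\
(\langle h|\otimes I)\Sigma&=\sqrt p\,\Phi\quad\text{for some }p>0. \notag
\end{align}
We call $p$ the \emph{heralding probability} and $\max\{D,1/p\}$ the \emph{cost}. The embedding is \emph{diagonal} if $\Sigma=\sum_j\beta_j|e_j\rangle\otimes|f_j\rangle$ and $C(t)=\mathrm{diag}[f_1(t),\dots,f_D(t)]$ in an orthonormal basis $|e_j\rangle$.
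\end{definition}

Relation (\ref{eq:embed}) closes the filtering equations for the $D^2$ conditional expectations $\tilde\pi_t(|e_j\rangle\langle e_k|\otimes X)$ of the extended system, as in \cite[Section 4]{GJN}. The filter for $\Phi$ is then
\[
\pi^\Phi_t(X)=\frac{\tilde\pi_t(|h\rangle\langle h|\otimes X)}{\tilde\pi_t(|h\rangle\langle h|\otimes I)},
\]
and $p$ is the mean of the denominator. In the single photon embedding of \cite{GJN}, $C(t)$ is a multiple of the nilpotent matrix $|e_1\rangle\langle e_0|$. The embedding given there for a unit vector $\Phi=\sum_{j=1}^n\alpha_j|f_j\rangle$ is diagonal, with
\begin{equation}
\beta_j=\frac{\alpha_j}{|\alpha|},\qquad h=\frac1{\sqrt n}\sum_j|e_j\rangle,\qquad \frac1p=n|\alpha|^2,
\label{eq:cat}
\end{equation}
where $|\alpha|^2=\sum_j|\alpha_j|^2$. Here a cost much larger than $n$ indicates strong cancellation among the coherent components.

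For a unit vector $\Psi\in\F$, the quantity that we wish to estimate is
\[
\Err_D(\Psi)=\inf\{d(\Psi,\Phi):\Phi\text{ has an embedding with at most $D$ levels}\}.
\]
It controls the error made by running the filter for $\Phi$ on data produced by $\Psi$.

\begin{lemma}
\label{lem:filter}
For every system, every $X$ and every $t\geq0$,
\[
\mathbb{E}_{\eta\Psi}\big[\,|\pi_t^\Psi(X)-\pi_t^\Phi(X)|\,\big]\le4\|X\|\,d(\Psi,\Phi).
\]
\end{lemma}

\begin{proof}
Choose $K\in\mathscr{Y}_t$ with $\|K\|\le1$ that multiplies $\pi_t^\Psi(X)-\pi_t^\Phi(X)$ into its modulus, and put $A=(X(t)-\pi_t^\Phi(X))K$. By the definition of conditional expectation, the left side equals $\mathbb{E}_{\eta\Psi}[A]$, while $\mathbb{E}_{\eta\Phi}[A]=0$. Now $\|A\|\le2\|X\|$, and the two states differ by $2d(\Psi,\Phi)$ in trace norm.
\end{proof}

A balanced beam splitter with vacuum at its second input is the isometry $V:\F\to\F\otimes\F$ defined by $V\ex(f)=\ex(f/\sqrt2)\otimes\ex(f/\sqrt2)$. On exponential vectors one checks that
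\begin{align}
V^\ast(\ex(f)\otimes\ex(g))&=\ex((f+g)/\sqrt2), \label{eq:Vstar}\\
VB(f)&=\sqrt2\,(B(f)\otimes I)V=\sqrt2\,(I\otimes B(f))V, \label{eq:VB}\\
V\Gamma(T)&=(\Gamma(T)\otimes\Gamma(T))V. \label{eq:VGamma}
\end{align}
For any $\phi\in\F$ let $s_1(\phi)\geq s_2(\phi)\geq\cdots$ be the Schmidt coefficients of $V\phi$, and set
\[
\delta_r(\phi)=\Big(\sum_{j>r}s_j(\phi)^2\Big)^{1/2}.
\]
By the Eckart--Young theorem, this is the distance from $V\phi$ to the vectors of Schmidt rank at most $r$. In particular $|\delta_r(\phi)-\delta_r(\phi')|\le\|\phi-\phi'\|$.

\section{Lower Bounds from a Beam Splitter}
\label{sec:lower}

\subsection{Exact Embeddings}

We begin with a form of the classical correspondence between Hankel operators of finite rank and translation invariant spaces of functions. For a single mode, compare \cite{VS} and \cite[Theorem 2]{CC}.

\begin{lemma}
\label{lem:exact}
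The least number of levels in an embedding of $\Phi$ is the Schmidt rank of $V\Phi$. If this rank is $D<\infty$, then $\Phi$ has an embedding of cost $D$. Moreover, $\Phi$ then has Schmidt rank at most $D$ in $\F(\h_1)\otimes\F(\h_2)$, for every orthogonal decomposition $\h=\h_1\oplus\h_2$.
\end{lemma}

\begin{proof}
Represent $\Phi$ by the entire function $\hat\Phi(z)=\langle\ex(z^\ast)|\Phi\rangle$ on $\h$. Then $B(f)$ becomes the derivative in the direction $f^\ast$. Let $\mathcal{T}$ be the span of the translates $\hat\Phi(\cdot+y)$, $y\in\h$. By (\ref{eq:Vstar}),
\[
\langle\ex(x^\ast)\otimes\ex(y^\ast)|V\Phi\rangle=\hat\Phi((x+y)/\sqrt2).
\]
Since the exponential vectors are total, the Schmidt rank of $V\Phi$ is $\dim\mathcal{T}$. Likewise the Schmidt rank of $\Phi$ in $\F(\h_1)\otimes\F(\h_2)$ is the rank of the kernel $\hat\Phi(x+y)$ restricted to $x^\ast\in\h_1$, $y^\ast\in\h_2$. This is at most $\dim\mathcal{T}$.

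Given an embedding with $D$ levels, put $C[y]=\int y(t)C(t)dt$. Equation (\ref{eq:embed}) says that the $\C^D$-valued function $\hat\Sigma$ satisfies $\partial_y\hat\Sigma=C[y]\hat\Sigma$. Hence $\hat\Sigma(z+y)=e^{C[y]}\hat\Sigma(z)$, and $\mathcal{T}$ lies in the span of the $D$ components of $\hat\Sigma$.

Conversely, let $\dim\mathcal{T}=D$ and arrange a basis of $\mathcal{T}$ in a column $g$. A finite-dimensional space of functions is closed under pointwise limits, so $\partial_yg=C[y]g$ for some matrices $C[y]$. Evaluating at $D$ points where the values of $g$ are independent shows that $y\mapsto C[y]$ is linear and bounded. Thus $C[y]=\int y(t)C(t)dt$ with $C$ square integrable. The function $g(z)=e^{C[z]}g(0)$ depends on finitely many coordinates and grows at most exponentially, so its components represent vectors in $\F$. We may therefore choose the basis to represent orthonormal vectors $\Phi_1=\Phi,\Phi_2,\dots,\Phi_D$. Then $\Sigma=D^{-1/2}\sum_j|e_j\rangle\otimes\Phi_j$ and $h=|e_1\rangle$ give an embedding with $p=1/D$.
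\end{proof}

\subsection{Approximate Embeddings}

\begin{theorem}
\label{thm:lower}
For every unit vector $\Psi\in\F$ and every $D\geq1$ we have $\Err_D(\Psi)\geq\delta_D(\Psi)$. Also, if $t_1\geq t_2\geq\cdots$ are the Schmidt coefficients of $\Psi$ in a factorization $\F(\h_1)\otimes\F(\h_2)$, then $\Err_D(\Psi)^2\geq\sum_{j>D}t_j^2$.
\end{theorem}

\begin{proof}
We have $\|\Psi-c\Phi\|=\|V\Psi-cV\Phi\|$ for all $c\in\C$. Both statements now follow from Lemma \ref{lem:exact} and the Eckart--Young theorem.
\end{proof}

\begin{example}
\label{ex:train}
Let $\Psi=B^\ast(\xi_1)\cdots B^\ast(\xi_n)|0\rangle$ with real orthonormal $\xi_j$. Then $V\Psi$ has $2^n$ equal Schmidt coefficients, so $\Err_D(\Psi)^2\geq1-D2^{-n}$. Allowing an error $\epsilon$ therefore reduces the $2^n$ levels of \cite{SZX} at best to $(1-\epsilon^2)2^n$. By contrast, the Markovian source of \cite{GJN14} for time-ordered photons has $n+1$ levels.

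The ancilla remains exponentially large even if we ask only for the law of the photocurrent of the trivial system $(I,0,0)$. Identify $\F$ with $L^2$ of Wiener measure, so that this law has density $|\Phi|^2$ and $(V\Phi)(u,v)=\Phi((u+v)/\sqrt2)$. If $V\Phi$ has Schmidt rank at most $D$, the Cauchy--Schwarz inequality gives $|(V\Phi)(u,v)|\le a(u)b(v)$ with $\|a\|=1$ and $\|b\|\le\sqrt D$. The function $|V\Psi|$ is a product of $n$ independent copies of $|x+y|/\sqrt2$, where $x$ and $y$ are independent standard Gaussians. This last function is a unit vector and does not factorize, so its largest Schmidt coefficient is some $\sigma<1$. Hence
\[
\E\min\{|\Psi|^2,|\Phi|^2\}\le\E|\Psi\Phi|=\E\big[|V\Psi|\,|V\Phi|\big]\le\sqrt D\,\sigma^n ,
\]
and the two laws are at total variation distance at least $1-\sqrt D\,\sigma^n$.
\end{example}

\section{Approximation by Superpositions of Coherent States}
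\label{sec:upper}

Truncating the Schmidt decomposition of $V\Psi$ gives a vector that is in general outside the range of $V$, and so does not directly give an embedding. We proceed by duality when the number of modes is finite, and then remove the dependence on that number.

\subsection{A Three Circles Inequality}
\label{sec:circles}

Let $\z$ be a Gaussian vector in $\C^M$ with density $\pi^{-M}e^{-|z|^2}$. For a nonzero holomorphic polynomial $F$ on $\C^M$ and $\nu>0$, define
\begin{equation}
G(\nu)=\nu\log\E\,|F(\sqrt\nu\,\z)|^{2/\nu}=\nu\log\int_{\C^M}Q(z)^{1/\nu}\frac{dz}{(\pi\nu)^M},
\label{eq:G}
\end{equation}
where $Q(z)=|F(z)|^2e^{-|z|^2}$ and $dz$ is Lebesgue measure. That $G$ is nondecreasing is the holomorphic hypercontractivity of \cite{Janson}, \cite{Carlen}. We need a second order property, which we obtain from stochastic control in the manner of Borell \cite{Borell}.

The Bou\'e--Dupuis formula \cite{BD} states that for a standard Brownian motion $W$ in $\mathbb{R}^k$ and a bounded measurable function $g$,
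\begin{equation}
\log\E\,e^{g(W_1)}=\sup_v\E\Big[g\Big(W_1+\int_0^1v_tdt\Big)-\frac12\int_0^1|v_t|^2dt\Big].
\label{eq:BD}
\end{equation}
The supremum is over progressively measurable $v$ with $\E\int_0^1|v_t|^2dt<\infty$. Applying it to $\min\{g,n\}$ and using monotone convergence extends it to all measurable $g$ that are bounded below.

\begin{lemma}
\label{lem:circles}
$G(\nu)$ is a convex function of $\log\nu$.
\end{lemma}

\begin{proof}
For $\tau>0$ the function $u=\log(|F|^2+\tau)$ is smooth, plurisubharmonic and bounded below. Identify $\mathbb{R}^{2M}$ with $\C^M$ and take $\z=W_1/\sqrt2$. For complex $\zeta\neq0$, apply (\ref{eq:BD}) to $g(w)=|\zeta|^{-2}u(\zeta w/\sqrt2)$ and replace $v$ by $\sqrt2\,v/\zeta$. This gives
\begin{equation}
|\zeta|^2\log\E\,e^{u(\zeta\z)/|\zeta|^2}=\sup_v\E\Big[u\Big(\zeta\z+\int_0^1v_tdt\Big)-\int_0^1|v_t|^2dt\Big].
\label{eq:control}
\end{equation}
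The set of controls does not depend on $\zeta$. For a fixed control and a fixed sample path, the expression in square brackets is subharmonic in $\zeta$. By Tonelli's theorem its expectation satisfies the sub-mean value inequality on every closed disc in $\C\setminus\{0\}$, and so does the supremum.

The left side of (\ref{eq:control}) is finite and continuous on $\C\setminus\{0\}$, and it depends only on $|\zeta|$. It is thus a radial subharmonic function, and hence convex in $\log|\zeta|$. As $\tau\downarrow0$ it converges to $G(|\zeta|^2)$ by dominated convergence.
\end{proof}

The value $G(1/2)$ is determined by the purity of one output of the beam splitter. Convexity carries this information to small $\nu$, where $G$ detects the maximum of $Q$.

\begin{lemma}
\label{lem:overlap}
Let $\dim\kk=M$ and $\kappa>0$. If a unit vector $F\in\F(\kk)$ satisfies $\sum_js_j(F)^4\geq4^{-\kappa}$, then
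\[
\sup_{f\in\kk}|\langle f|F\rangle|^2\geq\big[e^2(2+M/\kappa)\big]^{-\kappa}.
\]
\end{lemma}

\begin{proof}
The sum and the supremum are norm continuous in $F$, and the bound is continuous in $\kappa$. We may therefore assume that $F$ has bounded photon number. Choose an orthonormal basis $\xi_j$ of $\kk$ and identify $F$ with the polynomial $F(z)=\langle\ex(\sum_jz_j^\ast\xi_j)|F\rangle$. The Fock norm is then the norm of $L^2$ of the law of $\z$, so $G(1)=0$. The supremum to be estimated is $\sup Q$.

We first compute $G(1/2)$, using a known form of the swap test, \cite[eq.\ (6)]{LHHG}. Let $\mathsf{S}$ exchange the first and third factors of $\F^{\otimes4}$. Between $\ex(f)\otimes\ex(g)$ and $\ex(f')\otimes\ex(g')$, the operators $(V\otimes V)^\ast\mathsf{S}(V\otimes V)$ and $VV^\ast$ both have the matrix element $\exp(\langle f+g,f'+g'\rangle/2)$. They are therefore equal. Since $V^\ast(F\otimes F)$ is the polynomial $F(z/\sqrt2)^2$, we obtain
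\[
\sum_js_j(F)^4=\|V^\ast(F\otimes F)\|^2=\E\,|F(\z/\sqrt2)|^4=e^{2G(1/2)}.
\]
Thus $G(1/2)\geq-\kappa\log2$. In the variable $\log\nu$, the chord of $G$ between $\nu=1/2$ and $\nu=1$ has slope at most $\kappa$. The function $G$ is smooth, so Lemma \ref{lem:circles} gives
\[
\nu G'(\nu)\le\kappa\quad\text{and}\quad G(\nu)\geq\kappa\log\nu\qquad(0<\nu\le1/2).
\]
On the other hand, differentiating (\ref{eq:G}) gives
\[
G(\nu)-\nu G'(\nu)-M\nu=\frac{\int Q^{1/\nu}\log Q\,dz}{\int Q^{1/\nu}dz}\le\log\sup Q.
\]
Hence $\log\sup Q\geq\kappa\log\nu-\kappa-M\nu$ for $\nu\le1/2$. The choice $\nu=\kappa/(M+2\kappa)$ has $\nu\le1/2$ and $M\nu\le\kappa$, and yields the result.
\end{proof}

\subsection{Fields in Finitely Many Modes}

For integers $r,M\geq1$ and $0<\epsilon\le1/4$, put
\begin{equation}
\kappa=\log_4\frac r{\epsilon^4},\qquad N(r,M,\epsilon)=\Big\lceil\epsilon^{-2}\big[e^2(2+M/\kappa)\big]^{\kappa}\Big\rceil .
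\label{eq:N}
\end{equation}
Two standard devices turn Lemma \ref{lem:overlap} into an approximation result: separation of convex sets, as in \cite{Gowers}, and Maurey's sampling argument \cite{Pisier}.

\begin{lemma}
\label{lem:sample}
Suppose that $\phi$ occupies at most $M$ modes and $\|\phi\|\le1$, and let $N=N(r,M,\epsilon)$. Then there is a vector $\chi=\sum_{j=1}^N\alpha_j|f_j\rangle$ with
\[
\sum_j|\alpha_j|^2\le\epsilon^2,\qquad\|\phi-\chi\|\le\delta_r(\phi)+2\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\phi\in\F(\kk)$ with $\dim\kk=M$. Write $\delta=\delta_r(\phi)$ and $\lambda=[e^2(2+M/\kappa)]^{\kappa/2}$. Let $\mathcal{K}$ be the convex hull of the vectors $\lambda\theta|f\rangle$ with $f\in\kk$ and $|\theta|=1$, and let $\chi_0$ be the point of its closure nearest to $\phi$. We claim that $b=\|\phi-\chi_0\|$ is at most $\delta+\epsilon$.

Suppose not, and put $F=(\phi-\chi_0)/b$. The nearest point maximizes $\mathrm{Re}\langle F|\cdot\rangle$ over the closure of $\mathcal{K}$, so
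\begin{equation}
\mathrm{Re}\langle F|\phi\rangle=b+\lambda\sup_{f\in\kk}|\langle f|F\rangle| .
\label{eq:sep}
\end{equation}
Write $V\phi=\Xi+\Delta$, where $\Xi$ consists of the first $r$ terms of a Schmidt decomposition. Then $\|\Xi\|\le1$ and $\|\Delta\|=\delta$. Since $V$ is an isometry and $\Xi$ has Schmidt rank at most $r$,
\[
\epsilon<b-\delta\le|\langle VF|\Xi\rangle|\le\Big(\sum_{j\le r}s_j(F)^2\Big)^{1/2}\le\Big(r\sum_js_j(F)^4\Big)^{1/4}.
\]
Thus $\sum_js_j(F)^4\geq\epsilon^4/r=4^{-\kappa}$. By Lemma \ref{lem:overlap}, the right side of (\ref{eq:sep}) is at least $b+1$. This contradicts $\|\phi\|\le1$ and proves the claim.

Choose $\chi_1\in\mathcal{K}$ with $\|\phi-\chi_1\|\le\delta+3\epsilon/2$. It is the mean of a random vector of the form $\lambda\theta|f\rangle$. If $\chi$ is the average of $N$ independent copies, then
\[
\E\|\phi-\chi\|^2\le\|\phi-\chi_1\|^2+\lambda^2/N\le(\delta+3\epsilon/2)^2+\epsilon^2\le(\delta+2\epsilon)^2 .
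\]
Some realization satisfies this bound, and its weights have $\sum_j|\alpha_j|^2=\lambda^2/N\le\epsilon^2$.
\end{proof}

\subsection{Reduction of the Number of Modes}
\label{sec:modes}

To remove the dependence on $M$ we use the functional
\[
J(\phi)=\|\phi\|^2-2\delta_r(\phi)^2 .
\]
Every space of more than $r^2$ modes contains a mode that can be attenuated without decreasing $J$ to first order. The reason is (\ref{eq:VB}): removing a photon before the beam splitter is equivalent to removing it from either output.

\begin{lemma}
\label{lem:modes}
Let $\dim\kk<\infty$, and let $\psi\in\F(\kk)$ have bounded photon number. Then there is a contraction $T$ on $\kk$ of rank at most $r^2$ such that $J(\Gamma(T)\psi)\geq J(\psi)$.
\end{lemma}

\begin{proof}
Fix $\tau>0$. By compactness, some contraction $T$ on $\kk$ maximizes
\begin{equation}
J(\Gamma(T)\psi)-\tau\,\mathrm{tr}[T^\ast T].
\label{eq:penalty}
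\end{equation}
Put $\phi=\Gamma(T)\psi$ and write $V\phi=\Xi+\Delta$, where $\Xi$ consists of the first $r$ terms of a Schmidt decomposition. All these vectors have bounded photon number. Let $P_1$ and $P_2$ project onto the left and right Schmidt spaces of $\Xi$, and write $P_i^\perp=I-P_i$.

Suppose that $T$ has rank greater than $r^2$. The antilinear map $f\mapsto(P_1\otimes P_2)VB(f)\phi$ takes values in a space of dimension at most $r^2$. It therefore vanishes at some unit vector $f$ in the range of $T$. Set $a=B(f)$, $a_1=a\otimes I$, $a_2=I\otimes a$ and $\Theta=Va\phi$. Both $I\otimes P_2^\perp$ and $P_1^\perp\otimes I$ annihilate $\Xi$, so (\ref{eq:VB}) gives
\[
(I\otimes P_2^\perp)\Theta=\sqrt2\,(I\otimes P_2^\perp)a_1\Delta,\qquad
(P_1^\perp\otimes I)\Theta=\sqrt2\,(P_1^\perp\otimes I)a_2\Delta .
\]
We also have $(P_1\otimes P_2)\Theta=0$ and $I\le P_1\otimes P_2+P_1^\perp\otimes I+I\otimes P_2^\perp$. It follows that
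\begin{equation}
\|a\phi\|^2=\|\Theta\|^2\le2\|a_1\Delta\|^2+2\|a_2\Delta\|^2 .
\label{eq:key}
\end{equation}

Now attenuate the mode $f$. For $s\geq0$, let $R_s$ multiply $f$ by $e^{-s}$ and fix its orthogonal complement, so that $\Gamma(R_s)=e^{-sa^\ast a}$. The vector $(\Gamma(R_s)\otimes\Gamma(R_s))\Xi$ has Schmidt rank at most $r$. Hence by (\ref{eq:VGamma}),
\[
J(\Gamma(R_sT)\psi)\geq\|e^{-sa^\ast a}\phi\|^2-2\|e^{-s(a_1^\ast a_1+a_2^\ast a_2)}\Delta\|^2 ,
\]
with equality at $s=0$. The derivative of the right side at $s=0$ is
\[
-2\|a\phi\|^2+4\|a_1\Delta\|^2+4\|a_2\Delta\|^2,
\]
which is nonnegative by (\ref{eq:key}). The derivative of $-\tau\,\mathrm{tr}[T^\ast R_s^2T]$ at $s=0$ is $2\tau\|T^\ast f\|^2$, which is positive because $f$ is in the range of $T$. Thus $R_sT$ gives a larger value of (\ref{eq:penalty}) for small $s>0$, a contradiction.

So $T$ has rank at most $r^2$. Comparison with the identity in (\ref{eq:penalty}) gives $J(\Gamma(T)\psi)\geq J(\psi)-\tau\dim\kk$. Any limit point of these contractions as $\tau\downarrow0$ has the required properties.
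\end{proof}

\subsection{Embedding for an Arbitrary Pure State}

Combining the last two lemmas gives the main result.

\begin{theorem}
\label{thm:main}
Let $\Psi\in\F$ be a unit vector, $r\geq1$ and $0<\epsilon\le1/4$.
\begin{enumerate}
\item[(i)] Some state $\Phi$ with
\[
d(\Psi,\Phi)\le\sqrt2\,\delta_r(\Psi)+4\epsilon
\]
has a diagonal embedding of cost at most $N(r,r^2,\epsilon)=(r/\epsilon)^{O(\log2r)}$. The implied constant is absolute.
\item[(ii)] If $\Psi$ occupies at most $M$ modes, then some state $\Phi$ with $d(\Psi,\Phi)\le\delta_r(\Psi)+4\epsilon$ has a diagonal embedding of cost at most $N(r,M,\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), choose a unit vector $\psi$ with finitely many modes and bounded photon number such that $\|\Psi-\psi\|\le\epsilon/20$. Take $T$ from Lemma \ref{lem:modes} and extend it by zero to $\h$. Then $\phi=\Gamma(T)\psi$ occupies at most $r^2$ modes and has norm at most one. Let $\chi$ be given by Lemma \ref{lem:sample}, with $N=N(r,r^2,\epsilon)$, and put $\chi'=\Gamma(T^\ast)\chi$.

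The contraction $\Gamma(T^\ast)$ sends $|f\rangle$ to a multiple of $|T^\ast f\rangle$. So $\chi'$ is again a combination of $N$ coherent states, and the squared moduli of its weights sum to at most $\epsilon^2$. Since $\langle\psi|\chi'\rangle=\langle\phi|\chi\rangle$ and $\|\chi'\|\le\|\chi\|$,
\begin{align*}
\|\psi-\chi'\|^2&\le1-\|\phi\|^2+\|\phi-\chi\|^2\\
&\le1-\|\phi\|^2+2\delta_r(\phi)^2+8\epsilon^2\\
&=1-J(\phi)+8\epsilon^2\le2\delta_r(\psi)^2+8\epsilon^2 .
\end{align*}
As $2\sqrt2+(1+\sqrt2)/20<3$, we conclude that $\|\Psi-\chi'\|\le\sqrt2\,\delta_r(\Psi)+3\epsilon$.

If $\|\chi'\|\geq\epsilon$, take $\Phi=\chi'/\|\chi'\|$. Then $d(\Psi,\Phi)\le\|\Psi-\chi'\|$. The weights of $\Phi$ satisfy $|\alpha|^2\le1$, so the embedding (\ref{eq:cat}) has cost at most $N$. If $\|\chi'\|<\epsilon$, then $\|\Psi-\chi'\|>1-\epsilon$. In that case the asserted error bound exceeds one, and the vacuum will do.

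For (ii), apply Lemma \ref{lem:sample} directly to $\Psi$ and normalize in the same way.
\end{proof}

By Lemma \ref{lem:filter}, the coherent superposition filter of \cite{GJN} for the state in (i) has mean error at most $4\|X\|(\sqrt2\,\delta_r(\Psi)+4\epsilon)$. The same superposition serves for all systems and all times. Theorems \ref{thm:lower} and \ref{thm:main} also show that a family of pure states has embeddings of bounded size at each accuracy if and only if $\delta_r\to0$ uniformly on the family.

\section{Limits to Further Improvement}
\label{sec:sharp}

\subsection{Photon Pair States}

Our first examples apply to all embeddings and count only the number of levels. For orthonormal wave packets $\xi_1,\dots,\xi_m,\xi_1',\dots,\xi_m'$, define
\[
\Pi_m=\frac1{\sqrt m}\sum_{i=1}^mB^\ast(\xi_i)B^\ast(\xi_i')|0\rangle .
\]
The beam splitter either keeps the two photons together or separates them. With $|1_\xi\rangle=B^\ast(\xi)|0\rangle$,
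\begin{equation}
\begin{split}
V\Pi_m={}&\frac12\big(\Pi_m\otimes|0\rangle+|0\rangle\otimes\Pi_m\big)\\
&+\frac1{2\sqrt m}\sum_i\big(|1_{\xi_i}\rangle\otimes|1_{\xi_i'}\rangle+|1_{\xi_i'}\rangle\otimes|1_{\xi_i}\rangle\big).
\end{split}
\label{eq:pair}
\end{equation}
The two lines are orthogonal, each has squared norm $1/2$, and their Schmidt ranks are $2$ and $2m$.

\begin{theorem}
\label{thm:pairs}
\begin{enumerate}
\item[(i)] For $0<w\le1$, the state $\Psi=\sqrt{1-w}\,|0\rangle+\sqrt w\,\Pi_m$ satisfies
\[
\delta_2(\Psi)^2\le w/2,\qquad\Err_D(\Psi)^2\geq w(1-D/m).
\]
Consequently, if $r\geq2$, $0\le c<\sqrt2$ and $\epsilon<1-c/\sqrt2$, there is no finite $D$ for which $\Err_D\le c\,\delta_r+\epsilon$ holds for all pure states.
\item[(ii)] There are pure states $\Psi_k$, and integers $r_k\to\infty$ and $D_k=r_k^{2-o(1)}$, such that $\delta_{r_k}(\Psi_k)\to0$ and $\Err_{D_k}(\Psi_k)\to1$.
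\end{enumerate}
\end{theorem}

\begin{proof}
(i) Delete from $V\Psi$ the contribution of the second line of (\ref{eq:pair}), which has squared norm $w/2$. What remains lies in $\mathrm{span}\{|0\rangle,\Pi_m\}^{\otimes2}$, which proves the first bound. Now let $\h_1$ be the span of the unprimed packets. The squared Schmidt coefficients of $\Psi$ in $\F(\h_1)\otimes\F(\h_1^\perp)$ are $1-w$ and $m$ copies of $w/m$. Theorem \ref{thm:lower} gives the second bound. For the consequence, take $w=1$ and let $m\to\infty$.

(ii) Let $\Psi_k$ be a product of $k$ copies of $\Pi_k$ in mutually orthogonal modes. Between the unprimed modes and the rest it has $k^k$ equal Schmidt coefficients. With $D_k=k^{k-1}$, Theorem \ref{thm:lower} gives $\Err_{D_k}(\Psi_k)^2\geq1-1/k$.

By (\ref{eq:pair}), $V\Psi_k$ is a sum of $2^k$ orthogonal terms of equal norm. A term in which $j$ pairs are separated has Schmidt rank $2^kk^j$. Keep the terms with $j\le k/2+k^{3/4}$. Their sum has Schmidt rank at most $r_k=\lceil4^kk^{k/2+k^{3/4}}\rceil$. By Hoeffding's inequality the other terms have total squared norm at most $e^{-2\sqrt k}$. Finally, $\log D_k/\log r_k\to2$.
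\end{proof}

Part (i) shows that the factor $\sqrt2$ in Theorem \ref{thm:main}(i) is optimal. It also shows that the dependence on $M$ in Theorem \ref{thm:main}(ii) cannot be dropped.

\subsection{Determinant States}

We now compare general embeddings with diagonal ones. Consider the pure states that occupy at most $\mu q$ modes and have an embedding with at most $4^q$ levels. By Lemma \ref{lem:exact}, each has an embedding of cost at most $4^q$. For each such $\Psi$, take the infimum of the costs of diagonal embeddings of states $\Phi$ with $d(\Psi,\Phi)\le\epsilon$. Let $\mathcal{C}(q,\mu,\epsilon)$ be the supremum of this quantity over the class.

The example below uses two familiar features of the determinant. Its derivatives span a small space, \cite{Shafiei}, and it has small overlap with product tensors, \cite{Derksen}.

\begin{lemma}
\label{lem:det}
For all integers $k,\mu\geq1$ there is a state $\Psi$ that occupies at most $k\mu^2$ modes and has an embedding of cost at most $4^{k\mu}$, with the following property. Every diagonal embedding of a state $\Phi$ with $d(\Psi,\Phi)\le\epsilon$ has
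\[
1/p\geq(1-\epsilon^2)\mu^{k\mu}.
\]
\end{lemma}

\begin{proof}
Take orthonormal packets $\xi^{(l)}_{ij}$, where $1\le l\le k$ and $1\le i,j\le\mu$, and define the unit vector
\[
\Psi=\prod_{l=1}^k\frac{\det[B^\ast(\xi^{(l)}_{ij})]_{ij}}{\sqrt{\mu!}}\,|0\rangle .
\]
It is represented by the polynomial $\prod_l(\det z^{(l)}/\sqrt{\mu!})$. A translate of $\det z$ is a linear combination of the minors of $z$. Counting the empty minor, there are $\sum_j\binom\mu j^2=\binom{2\mu}\mu\le4^\mu$ of these. By Lemma \ref{lem:exact} and its proof, $\Psi$ has an embedding of cost at most $4^{k\mu}$.

If the matrix $z$ has singular values $x_i$, then
\[
|\det z|^2e^{-\mathrm{tr}[z^\ast z]}=\prod_ix_i^2e^{-x_i^2}\le e^{-\mu}.
\]
A component of $f$ orthogonal to the packets only reduces $|\langle f|\Psi\rangle|$. Hence for every $f\in\h$,
\[
|\langle f|\Psi\rangle|^2\le(e^{-\mu}/\mu!)^k\le\mu^{-k\mu}.
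\]
In a diagonal embedding $\sum_j|h_j\beta_j|\le1$, and so
\[
p(1-\epsilon^2)\le p\,|\langle\Psi|\Phi\rangle|^2=\Big|\sum_jh_j^\ast\beta_j\langle\Psi|f_j\rangle\Big|^2\le\mu^{-k\mu}. \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:exponent}
For every integer $\mu\geq1$ and every $0<\epsilon<1$,
\begin{align*}
\liminf_{q\to\infty}\frac{\log_4\mathcal{C}(q,\mu,\epsilon)}q&\geq\log_4\mu,\\
\limsup_{q\to\infty}\frac{\log_4\mathcal{C}(q,\mu,\epsilon)}q&\le\log_4(\mu+2)+\log_2e .
\end{align*}
Moreover, with $D=4^q$ we have $\mathcal{C}(q,q,\epsilon)\geq(1-\epsilon^2)D^{\log_4\log_4D}$. In particular, the cost in Theorem \ref{thm:main}(i) cannot be made polynomial in $r$ for any fixed $\epsilon<1/4$.
\end{theorem}

\begin{proof}
The first bound is Lemma \ref{lem:det} with $k=\lfloor q/\mu\rfloor$. For the second, every state in the class has $\delta_{4^q}=0$ by Lemma \ref{lem:exact}. Theorem \ref{thm:main}(ii) therefore gives $\mathcal{C}(q,\mu,\epsilon)\le N(4^q,\mu q,\epsilon/4)$. In (\ref{eq:N}) we then have $\kappa=q+4\log_4(4/\epsilon)$ and $M/\kappa\le\mu$, so
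\[
\log_4\mathcal{C}(q,\mu,\epsilon)\le q\log_4[e^2(\mu+2)]+O_{\mu,\epsilon}(1).
\]
The remaining statements follow from Lemma \ref{lem:det} with $k=1$ and $\mu=q$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

We have shown that the accuracy of non-Markovian embeddings of a pure state is governed by the Schmidt coefficients of the state at a balanced beam splitter. The lower and upper bounds differ by a factor $\sqrt2$ and an additive term in the error, and by a quasi-polynomial change of size. The coherent superposition filter of \cite{GJN} already achieves the upper bound. At fixed accuracy, other choices of the matrix $C(t)$ reduce the cost only polynomially when the number of modes is $O(\log D)$. With more modes the reduction can be superpolynomial, but it is never more than quasi-polynomial.

Apart from the photocurrent bound in Example \ref{ex:train}, our lower bounds concern approximation of the field state. A filter designed for one particular system may be smaller. The lower bounds in Theorem \ref{thm:exponent} come from the heralding probability. If only levels are counted, then at fixed small $\epsilon$ the size needed in (\ref{eq:intro}) lies between $r^{2-o(1)}$ and $r^{O(\log r)}$, and we do not know whether it is polynomial. For the cost of diagonal embeddings with no restriction on the modes, a gap remains between $r^{\Omega(\log\log r)}$ and $r^{O(\log r)}$.

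\end{document}
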